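\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\gA}{\mathcal{A}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\ttheta}{\tilde\theta}

\title{Understanding the Committal Rate through First Departures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the committal rate theorem of Mei, Dai, Xiao, Szepesv\'ari and Schuurmans: an on-policy method that converges to a global optimum almost surely has committal rate at most $1$ on every sub-optimal action.
\textit{First}, we prove the theorem in full generality with one union bound over the first time the method departs from a given action. This removes both components of the existing proof, namely an infinite product formula for the probability of never departing, and an analytic lemma showing that the product is positive.
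\textit{Second}, we recover the geometry-convergence trade-off, and give a version for uninformed methods that does not assume equal committal rates.
\textit{Finally}, we show that the threshold $1$ is attained, and that the same proof applies to general finite MDPs.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In on-policy policy optimization, the policy being trained also collects the data. An update that favors the sampled action therefore makes that action more likely to be sampled again, and a poor early choice can become permanent.
\citet[Proposition 4]{lamberton2004} established such a failure for the linear reward-inaction scheme, and \citet[Proposition 1]{chung2021} did so for natural policy gradient (NPG) with two actions.
\citet{mei2021} then gave a criterion for arbitrary update rules. Their \emph{committal rate} measures how quickly a method concentrates on an action that it is forced to sample forever. Their main theorem \citep[Theorem 5]{mei2021} says that a rate above $1$ on a sub-optimal action rules out almost sure global convergence. This viewpoint was later used to explain the effect of baselines \citep{mei2022} and to discuss large learning rates \citep{mei2024}.

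The failure proofs in \citep{lamberton2004,chung2021,mei2021} share two steps: \textit{(i)} express the probability of sampling one action forever through an infinite product, and \textit{(ii)} show that this product is positive. In \citep{mei2021}, step \textit{(i)} is an induction followed by a passage to the limit. Step \textit{(ii)} is the classical criterion relating $\prod_t (1-u_t)$ to $\sum_t u_t$, proved by estimating logarithms, and this criterion reappears in \citep{mei2022}. The extended Borel--Cantelli lemma used in \citep{mei2024} is a deeper tool, and it concerns the on-policy iterates rather than the forced ones that define the committal rate. We know of no proof of the theorem in the literature that is simpler than the original.

Our observation is that neither step is needed. Among the runs that have stayed with an action for long enough, at most half of the probability can ever leave it, so the other half stays forever. The contributions are as follows.
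\begin{itemize}
\item \emph{First}, we turn this observation into a complete proof of the committal rate theorem (Section~\ref{sec:committal}). The proof uses no auxiliary lemma.
\item \emph{Second}, we derive the geometry-convergence trade-off, both in its original form and without the assumption of equal committal rates (Section~\ref{sec:tradeoff}).
\item \emph{Finally}, we use first departures to show that the threshold is sharp, and to treat general Markov decision processes (MDPs) (Section~\ref{sec:discussions}).
\end{itemize}

\section{On-policy Stochastic Policy Optimization}
\label{sec:setting}

We work in the setting of \citet{mei2021}. There are $K \ge 2$ actions and a reward vector $r \in (0,1]^K$ with a unique optimal action $a^*$. A parameter $\theta \in \sR^K$ defines the softmax policy
\begin{align}
\pi_\theta(a) = \frac{\exp\{\theta(a)\}}{\sum_{a' \in [K]} \exp\{\theta(a')\}}, \qquad a \in [K] \coloneqq \{1,\dots,K\}.
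\end{align}
Given an initial parameter $\theta_1$, a \emph{policy optimization method} $\gA$ is any map from histories to parameters,
\begin{align}
\theta_t = \gA\big(\theta_1, a_1, r(a_1), \dots, a_{t-1}, r(a_{t-1})\big) \in \sR^K.
\end{align}
No regularity is assumed, and $\gA$ may use oracle information about $r$ unless stated otherwise. \emph{On-policy sampling} means that, for all $t \ge 1$ and $a \in [K]$,
\begin{align}
\label{eq:sampling}
\Pr(a_t = a \mid a_1, \dots, a_{t-1}) = \pi_{\theta_t}(a).
\end{align}
Softmax probabilities are positive, so every finite sequence of actions has positive probability. We say that $\gA$ \emph{converges globally} on a run if $\pi_{\theta_t}(a^*) \to 1$, or equivalently if $\pi_{\theta_t}^\top r \to r(a^*)$.

\section{Committal Rate and First Departures}
\label{sec:committal}

The committal rate is defined through a deterministic run in which sampling is switched off.

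\begin{definition}[Committal rate, \citep{mei2021}]
\label{def:committal}
Fix $\gA$, $r$, $\theta_1$ and an action $a$. The \emph{forced run} $\{\ttheta_t\}_{t \ge 1}$ is the parameter sequence that $\gA$ produces from $\theta_1$ when $a_1 = a_2 = \dots = a$. Define
\begin{align}
u_t(a) \coloneqq 1 - \pi_{\ttheta_t}(a),
\qquad
\kappa(\gA, a) \coloneqq \sup\Big\{ \alpha \ge 0 : \limsup_{t \to \infty} \, t^\alpha \cdot u_t(a) < \infty \Big\}.
\end{align}
\end{definition}

For example, stochastic NPG with learning rate $\eta > 0$ adds $\eta \cdot r(a_t)/\pi_{\theta_t}(a_t) \ge \eta \cdot r(a_t)$ to $\theta_t(a_t)$ and leaves the other coordinates alone. Hence $u_t(a)$ decays geometrically, and the committal rate is infinite.

\begin{theorem}[Committal rate main theorem, \citep{mei2021}]
\label{thm:main}
Fix any $\gA$, $r$ and $\theta_1$. If $\gA$ with on-policy sampling converges globally almost surely, then every sub-optimal action $a$ satisfies
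\begin{align}
\sum_{t=1}^{\infty} u_t(a) = \infty, \qquad \text{and hence} \qquad \kappa(\gA, a) \le 1.
\end{align}
\end{theorem}

The bound on $\kappa$ is exactly \citep[Theorem 5]{mei2021}, whose side condition $\pi_{\theta_1}(a) > 0$ always holds for softmax policies. The divergence of the series is implicit in the original proof, and we record it for later use.

In words, $u_t(a)$ is the chance that an on-policy run leaves $a$ at time $t$, given that it has not left before. If these chances are summable, then they add up to at most $1/2$ from some time $n$ onward. A run reaches time $n$ without leaving with positive probability, and it then has at least an even chance of never leaving. \textbf{Appendix~\ref{app:committal} contains the complete proof}, and Table~\ref{tab:comparison} compares it with the original.

\begin{table}[ht]
\centering
\begin{tabular}{p{0.25\linewidth} p{0.37\linewidth} p{0.27\linewidth}}
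\toprule
 & Proof in \citep{mei2021} & First departure proof \\
\midrule
Use of the sampling rule & induction to a product formula & one conditioning step \\
Infinite horizon & limit of partial products & one union bound \\
Auxiliary lemma & product--sum criterion & none \\
Key inequality & $\log(1-x) \ge -2x$ on $[0,1/2]$ & $\Pr(E) \le \Pr(F)$ if $E \subseteq F$ \\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Both also use the positivity of softmax probabilities and the convergence of $\sum_t t^{-\alpha}$ for $\alpha > 1$.}
\label{tab:comparison}
\end{table}

\begin{remark}
The estimate behind the proof is classical. It is the probabilistic form of the Weierstrass inequality $\prod_t (1-u_t) \ge 1 - \sum_t u_t$, applied to a tail. It is also the usual proof of Dini's theorem that $\sum_t c_t/(c_t + c_{t+1} + \cdots)$ diverges for every convergent positive series $\sum_t c_t$ \citep[Chapter 3, Exercise 12]{rudin1976}. Neither result is invoked here. The simplification comes from applying the estimate directly to the sampling process, so that no product has to be formed. The idea of studying the event that one action is sampled forever is taken from \citep{lamberton2004,chung2021,mei2021}.
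\end{remark}

\section{The Trade-off between Geometry and Convergence}
\label{sec:tradeoff}

Theorem~\ref{thm:main} limits the speed of commitment to sub-optimal actions. To limit the speed of convergence to the optimum, one must compare on-policy runs with the forced run on $a^*$. Following \citep{mei2021}, we call $\gA$ \emph{optimality-smart} on $r$ if no action sequence gives $a^*$ more probability than this forced run does, that is,
\begin{align}
\label{eq:smart}
u_t(a^*) \le 1 - \pi_{\theta_t}(a^*) \qquad \text{for all } t \ge 1 \text{ and all } a_1, \dots, a_{t-1}.
\end{align}

\subsection{Equal Committal Rates}

The next result is \citep[Theorem 10]{mei2021}. Its deduction from Theorem~\ref{thm:main} is a condensed form of theirs, included for completeness.

\begin{theorem}[Geometry-convergence trade-off, \citep{mei2021}]
\label{thm:tradeoff}
Let $\gA$ be optimality-smart on $r$, with $\kappa(\gA, a) = \kappa(\gA, a^*)$ for some $a \ne a^*$. Under on-policy sampling, the following cannot both hold:
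\textbf{(i)} $\gA$ converges globally almost surely;
\textbf{(ii)} with positive probability, $1 - \pi_{\theta_t}(b) \in O(1/t^\alpha)$ for some action $b$ and some $\alpha > 1$.
\end{theorem}

Condition \textbf{(ii)} is the meaning that the proof in \citep{mei2021} gives to convergence ``faster than $O(1/t)$''. The action, the exponent and the constant may all depend on the run.

\subsection{Uninformed Methods}

Equality of committal rates serves in \citep{mei2021} to express that a method cannot recognize the optimal action. This can also be expressed directly. Call $\gA$ \emph{uninformed} if it uses the same $\theta_1$ and the same map on histories for every reward vector. Its forced run on $a^*$ is then unaffected by the rewards of the other actions. Raising one of those rewards, as is standard in bandit lower bounds \citep{lai1985}, gives the following.

\begin{theorem}[Trade-off for uninformed methods]
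\label{thm:uninformed}
Let $\gA$ be uninformed, and suppose it converges globally almost surely on every reward vector in $(0,1]^K$ with a unique optimal action. If $r(a^*) < 1$ and $\gA$ is optimality-smart on $r$, then every run on $r$ satisfies
\begin{align}
\label{eq:regret}
\sum_{t=1}^{\infty} \big( r(a^*) - \pi_{\theta_t}^\top r \big) = \infty.
\end{align}
\end{theorem}

In particular, no run on $r$ converges globally at a rate $O(1/t^\alpha)$ with $\alpha > 1$.

\section{Discussions}
\label{sec:discussions}

\subsection{Sharpness of the Threshold}

First departures also show that a run leaves $a$ almost surely whenever $\sum_t u_t(a) = \infty$. This yields a method that sits at the boundary of the results above.

\begin{proposition}
\label{prop:sharp}
For $K = 2$, there is an uninformed method $\gA$ with the following properties on every $r$ with $r(1) \ne r(2)$: it is optimality-smart, $\kappa(\gA, 1) = \kappa(\gA, 2) = 1$, and almost surely $1 - \pi_{\theta_t}(a^*) \in \Theta(1/(t \log t))$.
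\end{proposition}

Thus the bound $1$ in Theorem~\ref{thm:main} cannot be lowered, and the rate in Theorem~\ref{thm:tradeoff}\textbf{(ii)} cannot be relaxed to $o(1/t)$.

\subsection{General MDPs}

For a finite MDP with state space $\gS$, we use the parallel sampling model of \citep{mei2021}. At iteration $t$, an action $a_t(s)$ is drawn from the softmax policy $\pi_{\theta_t}(\cdot | s)$ independently at each state $s$, and the method observes the values $Q^{\pi_{\theta_t}}(s, a_t(s))$. For a deterministic policy $\bar\pi$, the forced run $\{\ttheta_t\}_{t \ge 1}$ takes $a_t(s) = \bar\pi(s)$ for all $t$ and $s$, and
\begin{align}
\kappa(\gA, \bar\pi) \coloneqq \min_{s \in \gS} \, \sup\Big\{ \alpha \ge 0 : \limsup_{t \to \infty} \, t^\alpha \cdot \big[ 1 - \pi_{\ttheta_t}(\bar\pi(s) | s) \big] < \infty \Big\}.
\end{align}
Viewing the tuple $(a_t(s))_{s \in \gS}$ as a single action gives \citep[Theorem 16]{mei2021}.

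\begin{theorem}[General MDPs, \citep{mei2021}]
\label{thm:mdp}
If $\kappa(\gA, \bar\pi) > 1$, then $\pi_{\theta_t} \to \bar\pi$ with positive probability under on-policy sampling. Hence almost sure convergence to a global optimum requires $\kappa(\gA, \bar\pi) \le 1$ for every sub-optimal deterministic policy $\bar\pi$.
\end{theorem}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The committal rate theorem follows from one union bound on the time of first departure, and the trade-off and the extension to MDPs then take a few lines each. First departures decide whether a run can stay with one action from the start, but they say nothing about what happens after it leaves. Sufficient conditions for global convergence will therefore need information beyond the forced runs.

\newpage
\appendix

\begin{center}
\LARGE \textbf{Appendix}
\end{center}

\section{Proof for Committal Rate (Section~\ref{sec:committal})}
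\label{app:committal}

\textbf{Theorem~\ref{thm:main}} (Committal rate main theorem)\textbf{.}
Fix any $\gA$, $r$ and $\theta_1$. If $\gA$ with on-policy sampling converges globally almost surely, then every sub-optimal action $a$ satisfies $\sum_t u_t(a) = \infty$, and hence $\kappa(\gA, a) \le 1$.

\begin{proof}
Let $a$ be sub-optimal. If $\kappa(\gA, a) > 1$, then $u_t(a) \in O(1/t^\alpha)$ for some $\alpha > 1$, so $\sum_t u_t(a) < \infty$. It therefore suffices to rule out a finite sum.

Suppose the sum is finite, and choose $n$ with $\sum_{t \ge n} u_t(a) \le 1/2$. Let $\tau$ be the first time $t$ with $a_t \ne a$, and let $\tau = \infty$ if there is none. On the event $\{\tau \ge t\}$ the first $t-1$ actions all equal $a$, so $\theta_t = \ttheta_t$. By Eq.~\eqref{eq:sampling},
\begin{align}
\label{eq:departure}
\Pr(\tau = t) = u_t(a) \cdot \Pr(\tau \ge t).
\end{align}
Summing over $t \ge n$ and using $\Pr(\tau \ge t) \le \Pr(\tau \ge n)$, we get
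\begin{align}
\label{eq:half}
\Pr(\tau = \infty) = \Pr(\tau \ge n) - \sum_{t \ge n} \Pr(\tau = t) \ge \frac{1}{2} \cdot \Pr(\tau \ge n) > 0,
\end{align}
where the last step holds because every finite action sequence has positive probability. On $\{\tau = \infty\}$ we have $\pi_{\theta_t}(a) = 1 - u_t(a) \to 1$, which contradicts almost sure global convergence.
\end{proof}

\section{Proofs for the Trade-off (Section~\ref{sec:tradeoff})}
\label{app:tradeoff}

\textbf{Theorem~\ref{thm:tradeoff}} (Geometry-convergence trade-off)\textbf{.}
Let $\gA$ be optimality-smart on $r$, with $\kappa(\gA, a) = \kappa(\gA, a^*)$ for some $a \ne a^*$. Under on-policy sampling, the following cannot both hold:
\textbf{(i)} $\gA$ converges globally almost surely;
\textbf{(ii)} with positive probability, $1 - \pi_{\theta_t}(b) \in O(1/t^\alpha)$ for some action $b$ and some $\alpha > 1$.

\begin{proof}
If both hold, then some run lies in both events. On this run $\pi_{\theta_t}(a^*) \to 1$ and $\pi_{\theta_t}(b) \to 1$, so $b = a^*$. Applying Eq.~\eqref{eq:smart} to this run gives $u_t(a^*) \in O(1/t^\alpha)$. Thus $\kappa(\gA, a) = \kappa(\gA, a^*) \ge \alpha > 1$, which contradicts \textbf{(i)} by Theorem~\ref{thm:main}.
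\end{proof}

\noindent\textbf{Theorem~\ref{thm:uninformed}} (Trade-off for uninformed methods)\textbf{.}
Let $\gA$ be uninformed, and suppose it converges globally almost surely on every reward vector in $(0,1]^K$ with a unique optimal action. If $r(a^*) < 1$ and $\gA$ is optimality-smart on $r$, then Eq.~\eqref{eq:regret} holds for every run on $r$.

\begin{proof}
Pick $b \ne a^*$, and obtain $r'$ from $r$ by raising the reward of $b$ to $1$. For $r'$, the unique optimal action is $b$, and $a^*$ is sub-optimal. The forced run on $a^*$ observes only the reward $r(a^*) = r'(a^*)$, so the sequence $u_t(a^*)$ is the same for both vectors. Theorem~\ref{thm:main} applied to $r'$ gives $\sum_t u_t(a^*) = \infty$.

Let $\Delta \coloneqq r(a^*) - \max_{a \ne a^*} r(a) > 0$. For every run on $r$,
\begin{align}
r(a^*) - \pi_{\theta_t}^\top r
\ge \Delta \cdot \big( 1 - \pi_{\theta_t}(a^*) \big)
\ge \Delta \cdot u_t(a^*). \qquad \left( \text{by Eq.~\eqref{eq:smart}} \right)
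\end{align}
Summing over $t$ proves the claim.
\end{proof}

\section{Proofs for Discussions (Section~\ref{sec:discussions})}
\label{app:discussions}

\textbf{Proposition~\ref{prop:sharp}.}
For $K = 2$, there is an uninformed method $\gA$ with the following properties on every $r$ with $r(1) \ne r(2)$: it is optimality-smart, $\kappa(\gA, 1) = \kappa(\gA, 2) = 1$, and almost surely $1 - \pi_{\theta_t}(a^*) \in \Theta(1/(t \log t))$.

\begin{proof}
Let $\epsilon_t \coloneqq 1/((t+2) \log(t+2)) < 1/2$, and start from the uniform policy. At each time $t \ge 2$, give probability $1 - \epsilon_t$ to the best action sampled so far and $\epsilon_t$ to the other action. This is a softmax policy whose parameters are the logarithms of these probabilities.

\textbf{First part.} Committal rates and optimality-smartness.

For either action $a$ and all $t \ge 2$ we have $u_t(a) = \epsilon_t$, so $\kappa(\gA, a) = 1$. On any run, $1 - \pi_{\theta_t}(a^*) \in \{\epsilon_t, 1 - \epsilon_t\}$ for $t \ge 2$. This gives Eq.~\eqref{eq:smart}, which holds with equality at $t = 1$.

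\textbf{Second part.} Convergence.

Fix either action $a$, and define $\tau$ as in Appendix~\ref{app:committal}. Eq.~\eqref{eq:departure} holds for any method and any action, so
\begin{align}
1 \ge \sum_{t=2}^{T} \Pr(\tau = t) \ge \Pr(\tau = \infty) \cdot \sum_{t=2}^{T} \epsilon_t \qquad \text{for all } T \ge 2.
\end{align}
Since $\sum_t \epsilon_t = \infty$, we have $\Pr(\tau = \infty) = 0$. Hence both actions are sampled almost surely, and from then on $1 - \pi_{\theta_t}(a^*) = \epsilon_t$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:mdp}} (General MDPs)\textbf{.}
If $\kappa(\gA, \bar\pi) > 1$, then $\pi_{\theta_t} \to \bar\pi$ with positive probability under on-policy sampling. Hence almost sure convergence to a global optimum requires $\kappa(\gA, \bar\pi) \le 1$ for every sub-optimal deterministic policy $\bar\pi$.

\begin{proof}
Let $v_t \coloneqq \sum_{s \in \gS} \big[ 1 - \pi_{\ttheta_t}(\bar\pi(s) | s) \big]$. Since $\gS$ is finite and $\kappa(\gA, \bar\pi) > 1$, we can choose $n$ with $\sum_{t \ge n} v_t \le 1/2$. Let $\tau$ be the first time $t$ at which $a_t(s) \ne \bar\pi(s)$ for some $s$, and let $\tau = \infty$ if there is none.

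The observed values are determined by the parameters and the sampled actions, so $\theta_t = \ttheta_t$ on $\{\tau \ge t\}$. A union bound over states gives $\Pr(\tau = t) \le v_t \cdot \Pr(\tau \ge t)$. Every finite sequence of action tuples has positive probability, so Eq.~\eqref{eq:half} holds unchanged. On $\{\tau = \infty\}$ we have $1 - \pi_{\theta_t}(\bar\pi(s) | s) \le v_t \to 0$ for every $s$, that is, $\pi_{\theta_t} \to \bar\pi$.
\end{proof}

\end{document}
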